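\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\def\e{{\epsilon}}
\def\F{{\mathbb F}}
\def\K{{\mathbb K}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\Ent{\operatorname{Ent}}
\def\Var{\operatorname{Var}}
\def\Tr{\operatorname{Tr}}
\def\supp{\operatorname{supp}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Concentration of measure does not force the\\[.1cm]
dimensionality curse in exact similarity search}\\[.6cm]
Claude. Autonomous unpublished manuscript\\[.6cm]
\end{center}
\hrule
\vskip .4cm

{\footnotesize\bf Abstract}
\begin{quote}{\footnotesize\noindent
For every $\eta>0$ we construct metric spaces $\Omega_D$ of at most $2^D$
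points, in which almost all distances are close to $1$ and the
concentration function is at most $2\exp(-c\e^2D)$, where $c=c(\eta)>0$.
These are bounds of the same form as for the Hamming cube. Nevertheless,
every $n$-point dataset in $\Omega_D$ has an index of $n^{1+\eta}D^{O(1)}$
bits from which the exact nearest neighbour of every query is found
deterministically with $D^{O(1)}$ probes, in the cell probe model. A second
normal L\'evy family, whose points take $D^{O(1)}$ bits, admits for
$n\leq 2^D$ indexes of size $nD^{O(1)}$ with query \emph{running time}
$D^{O(1)}$. Both families come from truncated path metrics of graphs of large
girth. We make no claim about the Hamming cube itself.}
\end{quote}
\smallskip

{\footnotesize\bf Keywords}
\begin{quote}{\footnotesize
Data structures, nearest neighbour search, L\'evy families, cell probe model,
graph lifts}
\end{quote}
\vskip .4cm
\hrule
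\vskip 1cm

\section{Introduction}

Exact nearest neighbour search is widely believed to be intractable in high
dimensions. For the Hamming cube $\{0,1\}^D$ this belief is known as the
curse of dimensionality conjecture: if the number $n$ of data points is
superpolynomial and subexponential in $D$, then no index of size $n^{O(1)}$
answers exact queries with $D^{O(1)}$ memory probes (\cite{In}; see
\cite[Conjecture 4.4]{P12}).

Pestov \cite{P00} proposed a geometric cause for the curse, common to all
domains: concentration of measure. In a concentrated domain, a subset of
measure $1/2$ has an $\e$-neighbourhood of measure $1-\exp(-\Omega(\e^2D))$.
Under a homogeneity assumption he showed that, for most queries, either all
data points or exponentially many of them are almost as close as the nearest
one. Such near-ties had been linked to the curse in \cite{BGRS}.

The proposal was later confirmed for pivot tables \cite{VP,P12} and for metric
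trees \cite{P13}. In both cases a superpolynomial lower bound follows from
concentration together with a bound on a VC dimension. These schemes prune by
means of $1$-Lipschitz functions, and it is noted in \cite{P13} that exact
schemes of other kinds are not ruled out. For unrestricted deterministic
indexes of size $S$, Panigrahy, Talwar and Wieder \cite{PTW} derive lower
bounds from vertex expansion, which is a form of concentration. Their bounds
are of order $D/\log S$ probes. \emph{Approximate} search does escape the curse
in the cube \cite{IM,KOR}. As far as we know, it has remained open whether
concentration alone forces the curse on every \emph{exact} index.

We show that it does not. For each $\eta>0$ we give a family of domains with
at most $2^D$ points and concentration function at most
$2\exp(-c(\eta)\e^2D)$ (Theorem \ref{main}). Datasets of subexponential size
in these domains satisfy all the hypotheses of \cite{P00}, and almost every
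query is unstable in the sense of \cite{BGRS}. Yet \emph{every} dataset has an
index of $n^{1+\eta}D^{O(1)}$ bits that finds the $k$ nearest neighbours of
\emph{every} query, exactly and deterministically, by reading $kD^{O(1)}$
bits. So the analogue of the curse of dimensionality conjecture is false for
these domains.

This theorem is stated in the cell probe model, as the conjecture is, so
computation is free. Free computation is not the reason for the effect. If the
points may take $D^{O(1)}$ bits and $n\leq2^D$, we obtain indexes of size
$nD^{O(1)}$ that are built in time $nD^{O(1)}$ and searched in time $D^{O(1)}$
(Theorem \ref{fast}).

The idea is as follows. Our domain comes from a graph of large girth whose
vertices carry points of a cube, and moving along an edge flips a few random
coordinates. Globally the graph inherits the concentration of the cube, while
locally it is a tree. Suppose a short path joins a query to a data point.
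Approximate search in the cube supplies a centre known to both ends. A
coordinate flipped along the path separates the centre from one of the ends,
and so each piece of the path can be recognised from at least one end. The two
ends can therefore move towards each other along the path, each with few
guesses, until they meet.

Several ingredients are borrowed. Graphs of large girth mapping into cubes
appear in \cite{AGS,O}, and the spectra of random lifts were studied in
\cite{BL}. Meeting at a common vertex is the principle of hub labelling
\cite{CHKZ}. Our hashing step combines \cite{KOR} with the replication of data
points in \cite{Pa}, and recentring a bucket is the starting point of
data-dependent hashing \cite{AINR}. Other sources are named where they are
used.

In the Conclusion we discuss what the examples leave open.

\section{Similarity workloads on lifts}

All our domains $(\Omega,d)$ are finite and carry the uniform probability
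measure $\mu$. A {\it dataset} is a set $X\subseteq\Omega$ of $n\geq1$ points.
The {\it concentration function} is
\[
\alpha(\e)=\max\{\mu(A')\colon d(A,A')\geq\e
\mbox{ for some $A$ with }\mu(A)\geq1/2\},\qquad \e>0.
\]
Domains $\Omega_D$ with $\alpha(\e)\leq C_1\exp(-C_2\e^2D)$ form a {\it normal
L\'evy family.} We let $D$ run through the sufficiently large powers of $2$.
Rounding extends the results to all large $D$, with other constants.

An {\it index} is a bit string computed from $X$. It is accessed by a
deterministic search algorithm that may depend on $\Omega$ and $n$, but not
otherwise on $X$. In the {\it cell probe model} the cost of a search is the
number of bits read. In the {\it RAM model} it is the running time. An index
has {\it delay} $t$ if, for every $q\in\Omega$ and $k\leq n$, the $k$ nearest
neighbours of $q$ are listed in order at cost at most $kt$. A range query with
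$k$ answers then costs at most $(k+1)t$.

\subsection*{The domains}
Let $J$ be a large integer. A {\it base} is a $\Delta$-regular graph
$G_0=(V,E)$, with $\Delta\geq1000$ and girth greater than $2J$, whose random
walk has second largest eigenvalue at most $1/2$. In particular
$|V|\geq2^J$.

We take bases from \cite{LPS}. For primes $\ell,\ell'\equiv1\pmod 4$ with
$\ell'>\ell^2$, the Ramanujan graph $X^{\ell,\ell'}$ is $(\ell+1)$-regular. It
has at most $\ell'^3$ vertices, girth at least $2\log_\ell\ell'$, and second
largest adjacency eigenvalue at most $2\sqrt\ell$. We always choose
$\ell\geq1000$ and $\ell^{2J}<\ell'\leq2\ell^{2J}$, which gives a base with
$|V|\leq8\ell^{6J}$.

Assign to every $e\in E$ a {\it voltage} $u_e\in\F_2^N$. The {\it lift} $G$ has
vertex set $\Omega=V\times\F_2^N$. For each edge $e=vv'$ it joins $(v,z)$ to
$(v',z+u_e)$. We write $d_G$ for its path metric, $\bar y\in\F_2^N$ for the
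second component of $y\in\Omega$, and $|\cdot|$ for Hamming weight.

The paths of length at most $J$ issuing from a vertex $v\in V$ form a tree.
Each of them lifts uniquely to a path starting at a given $y=(v,\bar y)$, and
these lifts are exactly the shortest paths in $G$ of length at most $J$ from
$y$. If the lift of $P$ joins $y$ to $y'$, then
\begin{equation}\label{sum}
\bar y+\bar y'=\sum_{e\in P}u_e.
\end{equation}
A $d_G$-ball of radius $J$ has at most $|V|$ points, and so has measure at most
$2^{-N}$.

Name the points of $\Omega$ by distinct $B$-bit integers, and let $x\oplus y$
be the bitwise sum of the names, read as an integer. This is a metric
\cite{MM}, and so is
\begin{equation}\label{metric}
d(x,y)=\frac{\min\{d_G(x,y),J+1\}+2^{-B}(x\oplus y)}{J+2}.
\end{equation}
The second summand serves only to break ties: the distances from a given point
are pairwise distinct. All distances are less than $1$, and the open ball of
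radius $1-1/(J+2)$ is the $d_G$-ball of radius $J$. Also,
\begin{equation}\label{compare}
d(x,y)\geq\e\geq2/J\quad\Longrightarrow\quad d_G(x,y)\geq\e J/2.
\end{equation}

\subsection*{Hubs}
\begin{defin}
A {\it hub system} for $X$ consists of a set $H$ of triples $(y,k,x)$, with
$x\in X$ and $d_G(y,x)\leq k$, and for each $q\in\Omega$ a set $H^\ast(q)$ of
pairs $(y,i)$ with $d_G(q,y)\leq i$. We require that, whenever $x\in X$ and
$d_G(q,x)\leq J$, there are $(y,i)\in H^\ast(q)$ and $(y,k,x)\in H$ with
$i+k=d_G(q,x)$.
\end{defin}

\begin{lemma}\label{hubs}
Let $B,J\leq D^{O(1)}$. Suppose $X$ has a hub system in which $H^\ast(q)$ has
$D^{O(1)}$ elements and can be computed at cost $D^{O(1)}$ from an auxiliary
string of $S$ bits. Then $X$ has an index of $S+|H|D^{O(1)}$ bits with delay
$D^{O(1)}$. This holds in either model.
\end{lemma}

\begin{proof}
Discard the triples with $k>J$, and store $H$ and $X$ as sorted arrays. For
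$(y,i)\in H^\ast(q)$ and $0\leq k\leq J-i$, form the group
$\{x\colon(y,k,x)\in H\}$, with offset $i+k$. Let $X$ be one more group, with
offset $J+1$. A point $x$ in a group with offset $o$ gets the key
$o+2^{-B}(q\oplus x)$. Every key of $x$ is at least $(J+2)d(q,x)$, and equality
holds in some group.

Inside a group, the order of the keys is the depth-first order of the binary
trie of names, with the child that agrees with $q$ visited first. Binary search
simulates this traversal at cost $D^{O(1)}$ per point. Merge the $D^{O(1)}$
groups by key and skip repetitions. The points appear in order of distance from
$q$, and each is met at most once per group.
\end{proof}

\section{The concentration phenomenon on lifts}

Expectations over vertices and oriented edges are uniform. The eigenvalue
condition on a base gives
\begin{equation}\label{gap}
\Var g\leq\E_{vv'}(g(v)-g(v'))^2\quad\mbox{for all }g\colon V\to{\mathbb R}.
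\end{equation}
In particular, the edge boundary satisfies $|\partial S|\geq\Delta|S|/4$
whenever $|S|\leq|V|/2$.

Given signs $\sigma\colon E\to\{\pm1\}$ and $s\colon V\to\{\pm1\}$, call an
edge $vv'$ {\it frustrated} if $\sigma_{vv'}\neq s(v)s(v')$. Let $\phi(\sigma)$
be the minimum over $s$ of the fraction of frustrated edges. The next lemma is
a version, for expanders, of the link between frustration and eigenvalues in
\cite{Tr}.

\begin{lemma}\label{energy}
For every $g\colon V\to{\mathbb R}$,
\[
\E_{vv'}(g(v)-\sigma_{vv'}g(v'))^2\geq\frac{\phi(\sigma)}{16}\,\E g^2.
\]
\end{lemma}

\begin{proof}
Let $\E g^2=1$ and denote the left side by $\theta$. We may assume
$\theta<1/16$. By \eqref{gap}, $\Var|g|\leq\theta$, and so $\E|g|>0.96$. By
Chebyshev's inequality, $|g|<1/2$ on at most a fraction $5\theta$ of the
vertices. These meet at most a fraction $10\theta$ of the edges. Take $s$ to be
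the sign of $g$. On every other frustrated edge the squared difference is at
least $1$. Hence $\theta\geq\phi(\sigma)-10\theta$.
\end{proof}

\begin{lemma}\label{frust}
Let the signs $\sigma_e$ be independent, each negative with probability
$\beta\in(0,1/2]$. Then $\phi(\sigma)\geq\beta/16$, except with probability
$2e^{-\beta|V|}$.
\end{lemma}

\begin{proof}
Except with probability $e^{-\beta|E|/8}$, at least $\beta|E|/2$ edges are
negative. Up to a global sign, $s$ is negative on a set $S$ with
$|S|\leq|V|/2$. Put $b=|\partial S|$. If $b\leq\beta|E|/4$, then at least
$\beta|E|/4$ negative edges lie outside $\partial S$, and they are frustrated.

If $b>\beta|E|/4$, it is enough that a quarter of the edges of $\partial S$ be
positive. For $k\geq3b/4$ we have
$\beta^k(1-\beta)^{b-k}\leq(2\beta)^{b/2}2^{-b}$. By Hoeffding's inequality,
this fails with probability at most $(2\beta)^{b/2}e^{-b/8}\leq\beta^{b/8}$.
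Now $b/8\geq\beta|E|/64+\Delta|S|/64$ and $|E|\geq500|V|$. The sum of these
probabilities over $S$ is therefore at most
\[
\beta^{\beta|E|/64}\bigl(1+\beta^{\Delta/64}\bigr)^{|V|}
\leq e^{-5\beta|V|+\beta|V|}.\qedhere
\]
\end{proof}

For $f\colon\Omega\to{\mathbb R}$ write
$f(v,z)=\sum_\xi f_\xi(v)(-1)^{\xi\cdot z}$, and put
$\sigma^\xi_e=(-1)^{\xi\cdot u_e}$. By Parseval's identity, the mean square
increment of $f$ along the edges of $G$ is
\begin{equation}\label{parseval}
{\mathcal E}(f)=\sum_{\xi\in\F_2^N}
\E_{vv'}\bigl(f_\xi(v)-\sigma^\xi_{vv'}f_\xi(v')\bigr)^2.
\end{equation}

\begin{prop}\label{gauss}
Let $|\Omega|\leq2^D$ and $|V|\geq D^3$. Suppose the voltages are independent
and identically distributed, with
\begin{equation}\label{bias}
\frac{|\xi|}{4D}\leq\Pr[\xi\cdot u_e=1]\leq\frac12
\quad\mbox{for all }\xi\in\F_2^N.
\end{equation}
Then, with probability $1-o(1)$, any two sets with $d_G(A,A')\geq r$ satisfy
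$\mu(A)\mu(A')\leq\exp(-r^2/(8200D))$.
\end{prop}

\begin{proof}
By Lemma \ref{frust}, except with probability $2^{D+1}e^{-|V|/(4D)}$, we have
$\phi(\sigma^\xi)\geq|\xi|/(64D)$ for all $\xi$. Lemma \ref{energy} and
\eqref{parseval} then give
\[
\sum_\xi|\xi|\,\E f_\xi^2\leq1024D\,{\mathcal E}(f).
\]
We use two logarithmic Sobolev inequalities. On the cube,
$\Ent(h^2)\leq2\sum_\xi|\xi|\hat h(\xi)^2$ \cite{Gr}. On a set $V$ of at least
four points with the uniform measure, $\Ent(g^2)\leq2\ln|V|\cdot\Var g$
\cite[Appendix]{DS}.

Put $g(v)=(\E_zf(v,z)^2)^{1/2}$. By \eqref{gap} and the triangle inequality in
$L_2$, $\Var g\leq{\mathcal E}(f)$. Hence
\[
\Ent(f^2)=\E_v\Ent(f(v,\cdot)^2)+\Ent(g^2)\leq2050D\,{\mathcal E}(f).
\]
In particular $G$ is connected. The function $F=d_G(\cdot,A)$ is $1$-Lipschitz,
so ${\mathcal E}(e^{tF/2})\leq\frac12t^2\,\E e^{tF}$ for all real $t$. Herbst's
argument \cite[Section 5.1]{Le} turns the resulting bound
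$\Ent(e^{tF})\leq1025Dt^2\,\E e^{tF}$ into $\E e^{t(F-\E F)}\leq e^{1025Dt^2}$.
For $t>0$ we get
\[
\mu(A)\mu(A')e^{tr}\leq\E e^{tF}\,\E e^{-tF}\leq e^{2050Dt^2}.
\]
Take $t=r/(4100D)$.
\end{proof}

\section{Paths and centres}\label{paths}

Fix a constant $M\geq2^{22}$, a power of $2$, and put $J=D/M^5$. Take the base
with $\ell=1009$. Define
\[
M_j=2^jM,\qquad r_0=J,\qquad r_{j+1}=\max\{4,r_j/M_j\},
\]
and let $L$ be the first index with $r_L=4$. For each {\it level} $j<L$ put
\[
s_j=\frac{r_{j+1}}4,\qquad N_j=\frac D{M_j},\qquad
w_j=\frac D{M_j^3r_j},\qquad \rho_j=r_jw_j=\frac{N_j}{M_j^2}.
\]
By induction, $r_j\leq D/M_j^5$ for $j<L$. So all these numbers are positive
integers, and
\begin{equation}\label{params}
\prod_{j<L}M_j\leq D^2,\qquad 4^L\leq D,\qquad
s_jw_j\geq\frac D{4M_j^4}\geq\frac{M_jr_j}4.
\end{equation}
The cube has $N=\sum_{j<L}N_j$ coordinates, divided into blocks of sizes $N_j$.
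We write $z^{(j)}$ for block $j$ of a vector $z$. Since $D/M\leq N\leq2D/M$ and
$|V|\leq2^{D/2}$, we have $|\Omega|\leq2^D$. We take $B=D$.

At level $j$, every edge $e\in E$ gets $w_j$ {\it slots.} Independently, each
slot is empty with probability $1/2$, and otherwise points to a uniformly
random coordinate of block $j$. The voltage $u_e$ is the sum of the unit
vectors to which the slots of $e$ point, over all levels. Then
\[
\E(-1)^{\xi\cdot u_e}=\prod_j\Bigl(1-\frac{|\xi^{(j)}|}{N_j}\Bigr)^{w_j}
\in\bigl[0,e^{-|\xi|/D}\bigr],
\]
and \eqref{bias} follows.

For the next definitions fix a level $j$, and consider only the slots of that
level. Let $P$ be a path in $G_0$ of length at most $r_j$. A {\it segment} is a
set $I$ of $s_j$ consecutive edges of $P$. A nonempty slot of $I$ is
{\it clean} if no other slot of $P$ points to the same coordinate. A vector
$a\in\F_2^{N_j}$ {\it marks} $I$ in $P$ if at least half of the clean slots of
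$I$ point into $\supp a$. This includes the case of no clean slots.

For $v\in V$, let $\Lambda_j(v,a)$ consist of $v$ and of all vertices $v'$ with
the following two properties:
\begin{enumerate}
\item the distance from $v$ to $v'$ is a positive multiple of $s_j$;
\item some path $P$ of length at most $r_j$ starts at $v$, passes through $v'$,
and has after $v'$ a segment that $a$ marks in $P$.
\end{enumerate}

\begin{lemma}\label{few}
With probability $1-o(1)$, we have $|\Lambda_j(v,a)|\leq M_j^7$ for all $j<L$,
all $v\in V$, and all $a$ with $|a|\leq2N_j/M_j$.
\end{lemma}

\begin{proof}
Fix $j,a,P,I$ and condition on all slots outside $I$. Expose the $W=s_jw_j$
slots of $I$ one at a time. Call a slot {\it bad} if it points into $\supp a$,
or to a coordinate used by $P\setminus I$ or by an earlier slot of $I$. Given
the past, a slot is bad with probability at most
$(|a|+\rho_j)/N_j\leq3/M_j\leq2^{-20}$. So the probability of at least $W/16$
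bad slots is at most $2^W2^{-20W/16}\leq e^{-W/8}$. The probability of fewer
than $W/4$ nonempty slots is also at most $e^{-W/8}$.

Suppose neither event occurs. The nonempty slots that are not bad point to
distinct coordinates outside $\supp a$. Such a slot is clean unless a later bad
slot points to its coordinate. So more than $W/4-2W/16=W/8$ clean slots point
outside $\supp a$, while fewer than $W/16$ point inside. Thus $a$ marks $I$
with conditional probability at most $2e^{-W/8}$.

Suppose now that $\Lambda_j(v,a)$ contains $T=M_j^5$ vertices at the same
positive distance from $v$. Let $(P_1,I_1),\dots,(P_T,I_T)$ be their witnesses.
The paths from $v$ form a tree, and the segments lie in different branches.
Hence $P_i$ has no edge in $I_k$ for $i\neq k$. Conditionally on the slots
outside $\bigcup I_k$, the $T$ marking events are therefore independent.

Each witness can be chosen in at most $r_j^2\Delta^{r_j}\leq(4\Delta)^{r_j}$
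ways. By \eqref{params}, for given $j$, $v$, $a$ and distance, the probability
that witnesses exist is at most
\[
\bigl((4\Delta)^{r_j}\cdot2e^{-W/8}\bigr)^T\leq e^{-WT/16}\leq e^{-DM/64}.
\]
There are at most $D^22^D$ choices of $j$, $v$, $a$ and the distance. Finally,
at most $r_j/s_j\leq4M_j$ distances are possible, and $1+4M_jT\leq M_j^7$.
\end{proof}

From now on, fix voltages for which the conclusions of Proposition \ref{gauss}
and Lemma \ref{few} both hold.

Let $y=(v,\bar y)\in\Omega$, and let $z\in\F_2^{N_j}$ be a {\it centre.} Put
$a=\bar y^{(j)}+z$, and say that $z$ is {\it close} to $y$ if
$|a|\leq2M_j\rho_j=2N_j/M_j$. If $z$ is close to $y$, lift the paths from $v$
to the vertices of $\Lambda_j(v,a)$ so that they start at $y$, and let
$\Lambda_j(y,z)$ be the set of their endpoints. Otherwise put
$\Lambda_j(y,z)=\{y\}$. In either case $|\Lambda_j(y,z)|\leq M_j^7$.

\begin{lemma}\label{meet}
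Let $d_G(y,y')\leq r_j$, and let $z$ be close to both $y$ and $y'$. Then the
shortest path from $y$ to $y'$ contains vertices $p\in\Lambda_j(y,z)$ and
$p'\in\Lambda_j(y',z)$, in this order and possibly equal, with
$d_G(p,p')\leq r_{j+1}$.
\end{lemma}

\begin{proof}
Let $P$ be the projection of the path to $G_0$. Put $a=\bar y^{(j)}+z$ and
$a'=\bar y'^{(j)}+z$. By \eqref{sum}, the coordinate of a clean slot lies in
$\supp(a+a')$, and so in $\supp a$ or in $\supp a'$. Therefore every segment of
$P$ is marked by $a$ or by $a'$.

Among the pairs $p\in\Lambda_j(y,z)$, $p'\in\Lambda_j(y',z)$ that lie on the
path in this order, choose a closest one. Such pairs exist, since $y,y'$ is
one. Suppose $d_G(p,p')\geq3s_j$. Let $p_1$ be the vertex $s_j$ steps after
$p$, and $p_1'$ the vertex $s_j$ steps before $p'$. There is a segment between
$p_1$ and $p_1'$. If $a$ marks it, then $p_1\in\Lambda_j(y,z)$. If $a'$ marks
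it, then $p_1'\in\Lambda_j(y',z)$. Either way we get a closer pair. So
$d_G(p,p')<3s_j\leq r_{j+1}$.
\end{proof}

Common centres are supplied by the following variant of \cite{KOR,Pa}.

\begin{lemma}\label{hash}
Let $K\geq100$, $\rho\geq1$ and $\nu\geq2$. Let $Y$ be a list of at most $\nu$
vectors in $\F_2^{N'}$, and put $m=\lceil10\log_2\nu\rceil$. Let $h$ be a
random $m\times N'$ matrix over $\F_2$ whose entries are independently equal to
$1$ with probability $1/(K\rho)$. The {\em bucket} with address
$\omega\in\F_2^m$ consists of the entries $y$ of $Y$ with
$|hy+\omega|\leq2m/K$. Then:
\begin{enumerate}
\item every entry lies in at most $\nu^{32/\sqrt K}$ buckets;
\item if $x$ is an entry and $|q+x|\leq\rho$, then with probability at least
$1/4$ the bucket with address $hq$ contains $x$, and contains only vectors
within distance $K\rho$ of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
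The binary entropy of $t$ is at most $2\sqrt t$, and $m\leq11\log_2\nu$. So a
Hamming ball of radius $2m/K$ in $\F_2^m$ has at most
$2^{2m\sqrt{2/K}}\leq\nu^{32/\sqrt K}$ points. This proves (1).

The bits of $hy$ are independent, and each equals $1$ with probability
$\frac12\bigl(1-(1-\frac2{K\rho})^{|y|}\bigr)$. This is at most $1/K$ if
$|y|\leq\rho$, and at least $0.43$ if $|y|>K\rho$. By Markov's inequality, $x$
is in the bucket with probability at least $1/2$. By Hoeffding's inequality, an
entry farther than $K\rho$ from $q$ is in it with probability at most
$\exp(-2m\cdot0.41^2)\leq1/(4\nu)$.
\end{proof}

\section{Exact search: probes and running time}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. For every
$0<\eta\leq1$ there is $c>0$ such that, for all large $D$, there is a metric
space $\Omega_D$, with at most $2^D$ points and diameter less than $1$,
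satisfying:
\begin{enumerate}
\item $\alpha(\e)\leq2\exp(-c\e^2D)$ for all $\e>0$;
\item every open ball of radius $1-1/(cD)$ has measure at most $2^{-cD}$, and
the distances from any given point are pairwise distinct;
\item every dataset of $n$ points has an index of at most $n^{1+\eta}D^C$ bits
with delay $D^C$ in the cell probe model.
\end{enumerate}
\end{thm}

\begin{proof}
Use the lift of Section \ref{paths} with the metric \eqref{metric}. Take $M$ so
large that $\prod_{j\geq0}(1+32/\sqrt{M_j})\leq1+\eta$.

For $\e\geq2/J$, statement (1) follows from \eqref{compare} and Proposition
\ref{gauss}, since $J=D/M^5$. For smaller $\e$ it follows from
$\alpha\leq1/2$. Statement (2) was observed after \eqref{metric}, since
$N\geq D/M$. To prove (3) we construct a hub system as the union of several
independent {\it trials.}

\smallskip
{\it The data side of a trial.} Put $\nu_0=n+1$ and
$\nu_{j+1}=M_j^7\nu_j^{1+32/\sqrt{M_j}}$. We define sets $H_j$ of at most
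$\nu_j$ triples, starting with $H_0=\{(x,0,x)\colon x\in X\}$.

Given $H_j$, apply Lemma \ref{hash} to the vectors $\bar y^{(j)}$,
$(y,k,x)\in H_j$, with $K=M_j$, $\rho=\rho_j$, $\nu=\nu_j$, and a fresh matrix
$h_j$. Choose one vector in each nonempty bucket as its centre. Store $h_j$ and
a sorted table of the nonempty addresses with their centres. For each
$(y,k,x)\in H_j$ and each bucket containing it, with centre $z$, put into
$H_{j+1}$ the triples
\[
(p,\,k+d_G(y,p),\,x),\qquad p\in\Lambda_j(y,z).
\]
By Lemma \ref{hash}(1), both $H_{j+1}$ and the table have at most $\nu_{j+1}$
entries. The trial contributes $H_L$ to $H$. By \eqref{params} and the choice
of $M$,
\[
\nu_L\leq\bigl((n+1)D^{14}\bigr)^{1+\eta}.
\]
Since $n\leq2^D$, addresses have $O(D)$ bits.

\smallskip
{\it The query side of a trial.} Start with $H_0^\ast=\{(q,0)\}$. For each
$(y,i)\in H_j^\ast$, look up the address $h_j\bar y^{(j)}$. If it has a centre
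$z$, put into $H_{j+1}^\ast$ the pairs
\[
(p,\,i+d_G(y,p)),\qquad p\in\Lambda_j(y,z).
\]
The trial contributes to $H^\ast(q)$ all pairs $(p,i+d_G(y,p))$ with
$(y,i)\in H_L^\ast$ and $d_G(y,p)\leq4$.

The sets $\Lambda_j(y,z)$ depend only on $y$, $z$ and the domain, so computing
them takes no probes. By \eqref{params}, $|H_j^\ast|\leq D^{14}$ for all $j$.
Thus a trial produces $D^{O(1)}$ pairs with $D^{O(1)}$ probes.

\smallskip
{\it Correctness.} Fix $q\in\Omega$ and $x\in X$ with $d_G(q,x)\leq J$. Call
stage $j$ {\it good} if the shortest path from $q$ to $x$ contains vertices
$y,y'$, in this order, such that
\[
(y,d_G(q,y))\in H_j^\ast,\qquad(y',d_G(y',x),x)\in H_j,\qquad
d_G(y,y')\leq r_j.
\]
Stage $0$ is good. Suppose stage $j<L$ is good. Condition on
$h_0,\dots,h_{j-1}$ and fix such a pair $y,y'$. By \eqref{sum},
$|\bar y^{(j)}+\bar y'^{(j)}|\leq r_jw_j=\rho_j$.

By Lemma \ref{hash}(2), with probability at least $1/4$ the bucket looked up
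for $y$ contains the triple of $y'$, and its centre $z$ is within $M_j\rho_j$
of $\bar y^{(j)}$. Then $z$ is close to both $y$ and $y'$. By Lemma \ref{meet},
stage $j+1$ is good.

So stage $L$ is good with probability at least $4^{-L}\geq1/D$. In that case
$d_G(y,y')\leq4$, and $y'$ is the common hub required for $q$ and $x$.

Now take $2D^2$ independent trials. A given pair $q,x$ is missed by all of them
with probability at most $e^{-2D}$, and there are at most $4^D$ pairs. So some
choice of the matrices gives a hub system. Fix it and apply Lemma \ref{hubs}.
All the exponents of $D$ that occur are absolute constants.
\end{proof}

\begin{remark}
Applying Proposition \ref{gauss} to single points shows that $G$ has diameter
$O(D)$. So the truncation in \eqref{metric} takes place at a constant fraction
of the diameter. The metric $d$ is bi-Lipschitz equivalent to the normalised
path metric of a connected graph of degree $1010$, with a constant depending
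only on $\eta$.
\end{remark}

\subsection*{Polynomial running time}
We know no fast way to compute the sets $\Lambda_j$. We therefore give a second
lift, with many more coordinates, in which single edges can be recognised by
list decoding. One level then suffices.

Put $J=D^4$ and $Q=D^6$, and take a base with $100Q\leq\ell\leq200Q$. Its
vertices and edges have names of $O(J\log D)$ bits. Below, ``efficiently''
means in deterministic time $D^{O(1)}$. The next lemma uses the familiar
lattice method for these graphs (cf.\ \cite{PLQ}).

\begin{lemma}\label{route}
Given $v,v'\in V$, one can efficiently find the path of length at most $J$
between them, or decide that there is none.
\end{lemma}

\begin{proof}
Recall from \cite{LPS} that the vertices are invertible quaternions modulo
$\ell'$, up to scalars. The generators are $\ell+1$ integer quaternions of norm
$\ell$, closed under conjugation. The product of a reduced word in them is a
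primitive vector of $\Z^4$.

The desired path is a reduced word whose product $\gamma$ has Euclidean length
at most $\ell^{J/2}$. Moreover $\gamma$ lies in the lattice
$\Z\gamma_0+\ell'\Z^4$, where $\gamma_0$ represents $v^{-1}v'$. The algorithm
of \cite{LLL} finds a nonzero lattice vector $\gamma'$ of length at most
$3\ell^{J/2}$. The $2\times2$ minors of the pair $\gamma,\gamma'$ are divisible
by $\ell'$, and are at most $3\ell^J<\ell'$ in absolute value. So they vanish,
and $\gamma'$ determines $\pm\gamma$.

The last letter of the word is the unique generator $\tau$ for which $\ell$
divides $\gamma\bar\tau$. Remove the letters one at a time and check the
resulting path. If any step fails, there is no path.
\end{proof}

Let $\K$ be the field of $Q^2$ elements and $\Tr\colon\K\to\F_Q$ the trace.
Index the coordinates of the cube by $\K\times\K\times\F_Q$, so that $N=Q^5$.
Read the name of an edge $e$ as a polynomial $f_e$ over $\K$ of degree less
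than $\kappa=O(J)$. Choose $\lambda_e\in\F_Q$ uniformly at random, and put
\[
\Gamma_e=\{(s,t,\Tr(tf_e(s))+\lambda_e)\colon s,t\in\K\}.
\]
Let $u_e$ be the indicator vector of a uniformly random subset of $\Gamma_e$.
Whatever the choices, $|\Gamma_e|=Q^4$. For $e\neq e'$, the polynomials $f_e$
and $f_{e'}$ agree at fewer than $\kappa$ points, and so
\begin{equation}\label{overlap}
|\Gamma_e\cap\Gamma_{e'}|\leq\kappa Q^2+Q^3\leq2Q^3.
\end{equation}

We make the choices for different edges $Q^7$-wise independent, by evaluating a
random polynomial over a binary field at the names of the edges. The lift then
has a description of $D^{O(1)}$ bits, from which $u_e$ is computed efficiently.
A similar use of limited independence in the trace method is made in
\cite{MOP}.

\begin{lemma}\label{pseudo}
With probability $1-o(1)$, every voltage has weight at least $Q^4/3$, and the
random walk on $G$ has spectral gap at least $g=1/(256Q)$.
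\end{lemma}

\begin{proof}
The first claim follows from Hoeffding's inequality, since $\log|E|=o(Q^4)$.

Let $A_\xi$ be the adjacency matrix of $G_0$ with the signs $\sigma^\xi$,
divided by $\Delta$. The spectrum of the walk on $G$ is the union of the
spectra of the $A_\xi$. The matrix $A_0$ has gap at least $1/2$. Fix
$\xi\neq0$.

Suppose first that the edges are fully independent. The set $\Gamma_e$ meets
$\supp\xi$ with probability at least $1/Q$, and in that case $\sigma_e^\xi$ is
a uniform sign. So, for fixed $s\colon V\to\{\pm1\}$, each edge is frustrated
with probability at least $1/(2Q)$. By the Chernoff bound,
$\phi(\sigma^\xi)\geq1/(4Q)$ except with probability
$2^{|V|}e^{-|E|/(16Q)}\leq e^{-2|V|}$. Lemma \ref{energy} then shows that the
positive semidefinite matrix $T_\xi=(I+A_\xi)/2$ has norm at most $1-g$. With
$k=Q^7$ it follows that
\[
\E\operatorname{tr}T_\xi^k\leq|V|\bigl((1-g)^k+e^{-2|V|}\bigr)
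\leq2|V|e^{-gk}.
\]

Each term in the expansion of this trace involves at most $k$ edges. So the
same bound holds under $k$-wise independence. By Markov's inequality,
$\|T_\xi\|\geq1-g/2$ with probability at most $2|V|e^{-gk/3}$. Since
$gk=Q^6/256$, the sum of these probabilities over the $2^N$ vectors $\xi$ is
$o(1)$.
\end{proof}

Call an edge $e$ {\it visible} for $a\in\F_2^N$ if
$|\Gamma_e\cap\supp a|\geq Q^4/8$. The following is the standard way of
decoding a concatenated code (cf.\ \cite{STV}).

\begin{lemma}\label{decode}
If $|a|\leq N/50$, one can efficiently compute a list containing all the edges
visible for $a$.
\end{lemma}

\begin{proof}
We treat each value $\lambda$ of $\lambda_e$ in turn. For $s\in\K$, let
$\zeta_s$ be the density of $\supp a$ in $\{s\}\times\K\times\F_Q$. For
$y\in\K$, let $\pi_s(y)$ be the fraction of $t\in\K$ for which
$(s,t,\Tr(ty)+\lambda)\in\supp a$.

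Consider the functions
$(t,\omega)\mapsto Q\cdot{\mathbf 1}[\omega=\Tr(ty)+\lambda]-1$, $y\in\K$. They
are orthogonal for the uniform probability measure on $\K\times\F_Q$, and have
squared norm $Q-1$. Bessel's inequality gives
$\sum_y(\pi_s(y)-\zeta_s)^2\leq Q$. Hence the set
\[
Y=\{(s,y)\colon\pi_s(y)\geq\zeta_s+1/20\}
\]
has at most $400Q^3$ points, and it can be computed efficiently.

If $e$ is visible and $\lambda_e=\lambda$, then $\pi_s(f_e(s))$ has mean at
least $1/8$ over $s$. The mean of $\zeta_s$ is at most $1/50$. So the graph of
$f_e$ contains at least $Q^2/20$ points of $Y$. The algorithm of \cite{GS}
lists, in time polynomial in $|Y|$ and $|\K|$, all polynomials of degree less
than $\kappa$ whose graphs contain more than $\sqrt{\kappa|Y|}$ points of $Y$.
It applies here because $\kappa=o(Q)$.
\end{proof}

\begin{thm}\label{fast}
For all large $D$ there is a metric space $\Omega_D'$, with $2^{D^{O(1)}}$
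points and diameter less than $1$, that satisfies {\rm(1)} and {\rm(2)} of
Theorem {\rm\ref{main}} with an absolute constant $c$. It has a description of
$D^{O(1)}$ bits, and given this description:
\begin{enumerate}
\item[(a)] distances can be computed in time $D^{O(1)}$;
\item[(b)] every dataset of $n\leq2^D$ points has an index of $nD^{O(1)}$ bits
with delay $D^{O(1)}$ in the RAM model;
\item[(c)] a randomised algorithm builds such an index in time $nD^{O(1)}$,
with probability at least $1-2^{-D}$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a lift as in Lemma \ref{pseudo} and use the metric \eqref{metric}.
Statement (2) holds as before, and (a) follows from Lemma \ref{route} and
\eqref{sum}.

By \cite{AM}, in a regular graph whose walk has spectral gap $g$, a set at
distance at least $r$ from a set of measure at least $1/2$ has measure at most
$2\exp(-c_0r\sqrt g)$, where $c_0>0$ is absolute. Here $J\sqrt g=D/16$. So
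\eqref{compare} gives $\alpha(\e)\leq2\exp(-c\e D)$ for $\e\geq2/J$. This
implies (1), because $\alpha\leq1/2$ and $\alpha(\e)=0$ for $\e\geq1$.

We find centres by sampling coordinates, as in \cite{IM}. A {\it sample}
consists of $300D$ independent uniform coordinates. It divides $X$ into buckets
according to the values of $\bar x$ on these coordinates. The centre of a
bucket is $\bar x$ for its first member $x$.

Except with probability $n^2e^{-3D}$, no bucket contains two points whose cube
components are more than $N/100$ apart. Call the sample {\it sound} in that
case. A given set of at most $N/D^2$ coordinates is avoided by the sample with
probability at least $1-300/D$. Take $2N$ independent samples. Except with
probability $2^N5^{-2N}$, every such set is avoided by some sound sample.
Assume this holds, and store the samples with sorted tables of their centres.

For $y=(v,\bar y)$ and a centre $z$, define $\Lambda(y,z)$ as follows. It
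contains $y$. If $|\bar y+z|\leq N/50$, apply Lemma \ref{decode} to $\bar y+z$.
For every endpoint $v'$ of a listed edge that is within distance $J$ of $v$,
add the end of the lift from $y$ of the path from $v$ to $v'$. By Lemma
\ref{route}, $\Lambda(y,z)$ is computed efficiently.

Let $H$ consist of the triples $(p,d_G(p,x),x)$ with $p\in\Lambda(x,z)$, where
$z$ runs over the $2N$ centres of $x\in X$. Let $H^\ast(q)$ consist of the
pairs $(p,d_G(q,p))$ with $p\in\Lambda(q,z)$, where $z$ runs over the centres
of the nonempty buckets into which $q$ falls. It remains to check that this is
a hub system. Lemma \ref{hubs} then gives (b) and (c).

Let $q=y_0,\dots,y_r=x$ be a shortest path with $r\leq J$, and let
$e_1,\dots,e_r$ be its edges in the base. By \eqref{sum},
$|\bar q+\bar x|\leq JQ^4=N/D^2$. So some sound sample puts $q$ into the bucket
of $x$. Its centre $z$ is within $N/50$ of both $\bar q$ and $\bar x$.

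By \eqref{overlap}, at least $Q^4/3-2JQ^3\geq Q^4/4$ coordinates of
$\supp u_{e_i}$ belong to no other voltage on the path. At each of them
$\bar q$ and $\bar x$ differ, so $z$ differs from one of the two. Hence every
$e_i$ is visible for $\bar q+z$ or for $\bar x+z$.

Let $i$ be the largest index such that $e_i$ is visible for $\bar q+z$, with
$i=0$ if there is none. Then $y_i\in\Lambda(q,z)$. Either $y_i=x$, or $e_{i+1}$
is visible for $\bar x+z$. In both cases $y_i\in\Lambda(x,z)$.
\end{proof}

\subsection*{Asymptotic results}
The asymptotic results of \cite{P00} are proved under three assumptions.
\begin{enumerate}
\item[(i)] The domains form a normal L\'evy family.
\item[(ii)] The median distance $m_D$ from a query to the dataset is bounded
away from $0$.
\item[(iii)] For a fixed $0<\e<1$, the radii of the largest open balls of
measure at most $1/2$ about the data points lie in an interval of length less
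than $m_D\e/6$.
\end{enumerate}

\begin{corol}
Let $X_D$ be arbitrary datasets of size $2^{o(D)}$ in the domains of Theorem
{\rm\ref{main}} or Theorem {\rm\ref{fast}}. For large $D$, assumptions
{\rm(i)--(iii)} hold. For all queries $q$ outside a set of measure
$2^{-\Omega(D)}$, the whole of $X_D$ lies within distance
$(1+O(1/D))\,d(q,X_D)$ of $q$. Nevertheless, every query has a unique nearest
neighbour, and the index of the respective theorem finds it at cost $D^{O(1)}$.
\end{corol}

\begin{proof}
By (2), the balls of radius $1-1/(cD)$ about the data points have total measure
$2^{-\Omega(D)}$. All distances are less than $1$. This proves the claim about
most queries, and shows that $m_D\to1$. It also places all the radii in (iii)
in the interval $[1-1/(cD),1]$.
\end{proof}

\begin{corol}
The curse of dimensionality conjecture becomes false if the Hamming cube is
replaced by an arbitrary normal L\'evy family of spaces with at most $2^D$
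points and mean distance tending to $1$. There is such a family in which all
datasets have indexes of size $n^2D^{O(1)}$ that answer exact queries with
$D^{O(1)}$ probes. \qed
\end{corol}

\begin{remark}
The domains of Theorem \ref{main} have at most $4^D$ distinct balls, so their
balls have VC dimension $O(D)$. With random datasets of intermediate size they
meet the assumptions of \cite[Theorems 4.1 and 4.3]{P12}. By those theorems,
pivot tables, and metric trees whose decision functions have polynomial VC
dimension, have superpolynomial cost on the very workloads that we index at
polynomial cost.
\end{remark}

\section{Conclusion}

Concentration of measure explains why queries are unstable and why pruning by
Lipschitz functions fails. It does not by itself make exact search hard. A
proof of the curse of dimensionality conjecture must use more about the cube
than its size, its typical distance, and the Gaussian form of the bound on its
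concentration function. One visible difference is local: balls in the cube
contain large subcubes, while balls of radius $J$ in our graphs are trees.

The examples have limitations. They are built for the purpose, and the constant
$c$ in Theorem \ref{main} is small and deteriorates as $\eta\to0$. Their
metrics are truncated. For a dataset of subexponential size, most queries have
no data point within $J$ steps, and their answer is decided by the tie-breaking
term. The work of the index lies in recognising these queries and in answering
all the others.

We do not know whether the truncation can be removed. Nor do we know whether
one family can have both the $2^{O(D)}$ points of Theorem \ref{main} and the
running time of Theorem \ref{fast}.

\end{document}
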